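\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,framed,cite}
\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newcommand{\EX}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\Ap}{A^{\mathrm{p}}}
\newcommand{\Aa}{A^{\mathrm{ave}}}
\newcommand{\Apo}[1]{A^{\mathrm{p}\ast}_{\mathcal{#1}}}
\newcommand{\Aao}[1]{A^{\mathrm{ave}\ast}_{\mathcal{#1}}}

\begin{document}
\title{A Short Proof of the Mixing Time Guarantees for Age of Information on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile agent relays updates for two or more weighted terminals while moving on a graph. Tripathi, Talak, and Modiano showed that a suitable random walk gathers information with optimal peak age, and with average age within a factor $8\Hm$ of optimal, where $\Hm$ is the stopping-rule mixing time of the walk. We give a short, elementary proof, which lowers the factor to $2\Hm$. It applies to every irreducible walk whose stationary distribution is proportional to the square roots of the weights, and the constant $2$ is best possible for this class. We also reprove their guarantee for disseminating Bernoulli updates through first-come-first-served queues. With the same walks and their update rates, the factors are $(1+\sqrt{\Hm})^2$ for peak age and twice that for average age. All the guarantees hold almost surely.
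\end{abstract}

\section{Introduction}
\label{sec:intro}
A drone or robot that serves a field of sensors can be in only one place at a time, so its route decides how stale each sensor's data becomes. Age of information (AoI)~\cite{kaul} measures this staleness: it is the age of the newest update that the receiver holds.

Tripathi, Talak, and Modiano~\cite{ttm} studied how to choose such a route on a graph. Their main result is that one random walk is peak age optimal and factor-$8\Hm$ average age optimal for \emph{information gathering}~\cite[Theorems~3 and~7]{ttm}, where $\Hm$ is its mixing time. They extend it to \emph{information dissemination}, where updates wait in queues, with factors $4\Hm+4\sqrt{\Hm}+2$ for peak age and $8\Hm+8\sqrt{\Hm}+4$ for average age~\cite[Theorem~9]{ttm}.

Theirs is the only earlier proof that we know of. It expresses average age through the second moment of return times, and that moment through the fundamental matrix. It then bounds the matrix by the discrepancy of the chain, and quotes from~\cite{ailon} that the discrepancy is at most $4\Hm$. For dissemination it adds a comparison with a vacation queue, a delay formula for that queue, and a negative correlation between delays and inter-arrival times; see also~\cite{ttmq}.

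We use none of these steps, and work with first moments only. For gathering, the average age of terminal $i$ is $1+h_i$, where $h_i$ is the mean time to reach $i$ from the stationary distribution $\pi$. A walk that is not already at $i$ can first mix and then look for $i$. Hence
\[
h_i\le(1-\pi_i)(\Hm+h_i).
\]
Solving for $h_i$ gives the factor $2\Hm$ for every irreducible walk on at least two terminals with $\pi$ proportional to the square roots of the weights. For dissemination, a second linear inequality bounds the mean delay in terms of itself, and controls both age metrics.

The tools are classical. The mix-then-look inequality is the easy half of a formula for optimal stopping rules due to Lov\'asz and Winkler~\cite{lw}; Beveridge~\cite{bev} explains how their theory relates to Green's function. Mean hitting times are a familiar objective in patrolling~\cite{duan}. Our lower bound is a finite-horizon form of the argument in~\cite{ttm}, which has a precedent in link scheduling~\cite{talak}. The queue analysis adapts the mean value argument based on Little's law~\cite{bg}, together with the monotone construction of Loynes~\cite{loynes}. The model and policies come from~\cite{ttm}. Our contribution is the shorter derivation and the smaller constants. The separate results of~\cite{ttm} on NP-hardness, on computing a fast-mixing walk, and on age-based trajectories are not treated here.

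Section~\ref{sec:model} sets up the model. Section~\ref{sec:gather} contains the whole proof of the main result, Section~\ref{sec:diss} extends it to dissemination, and Section~\ref{sec:concl} concludes.

\section{System Model}
\label{sec:model}
The terminals are the vertices of a mobility graph $G=(V,E)$, with $n=|V|\ge2$.\footnote{If $n=1$ then $\Hm=0$, so the factor $8\Hm$ also requires $n\ge2$.} In slot $t=1,2,\ldots$ the agent is at terminal $m(t)$. Between slots it crosses an edge or stays where it is. Terminal $i$ has an age $A_i(t)$, with $A_i(1)=1$. If an update for $i$ generated in slot $g$ is delivered in slot $t$, then $A_i(t+1)=t-g+1$. Otherwise $A_i(t+1)=A_i(t)+1$.

In \emph{information gathering}, each visit to $i$ is a delivery with $g=t$. In \emph{information dissemination}, an update for $i$ is generated in each slot independently with probability $\lambda_i$. It joins an initially empty first-come-first-served (FCFS) queue for $i$. A visit to $i$ delivers the oldest update in that queue, if there is one.\footnote{An update may be delivered in the slot of its generation. If it must wait for the next slot, each peak and average age rises by one under every policy, and the factors in Theorem~\ref{thm:diss} remain valid.}

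\subsection{Age Metrics}
The \emph{peaks} of terminal $i$ are the values of $A_i(t)$ in its delivery slots. Its peak age $\Ap_i$ is the upper limit, as $k\to\infty$, of the mean of the first $k$ peaks. We set $\Ap_i=\infty$ if deliveries stop. Its average age is
\[
\Aa_i=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T A_i(t).
\]
Given weights $w_i>0$, the network ages are $\Ap=\sum_i w_i\Ap_i$ and $\Aa=\sum_i w_i\Aa_i$. We write
\[
W=\sum_{i\in V}w_i,\qquad S=\sum_{i\in V}\sqrt{w_i},\qquad \pi_i^*=\frac{\sqrt{w_i}}{S},
\]
so that $\sum_i w_i/\pi_i^*=S^2$.

\subsection{Trajectory Space}
Let $\Apo{G}$ and $\Aao{G}$ be the infima of the network ages for gathering, over all trajectories. Let $\Apo{D}$ and $\Aao{D}$ be those for dissemination, over all trajectories and rates. In~\cite{ttm}, trajectories must have positive limiting visit frequencies. Our results hold with or without this restriction, since our policies satisfy it and our lower bounds hold on every sample path.

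\section{Information Gathering}
\label{sec:gather}
We compute the ages of a random walk, bound the ages of an arbitrary trajectory from below, and compare the two.

\subsection{Randomized Trajectories}
\begin{framed}
\noindent\textbf{Definition.} A \emph{randomized trajectory} is an irreducible Markov chain on $V$ whose transition matrix $\mathbf P$ uses only allowed moves.
\end{framed}
The chain may be periodic or non-reversible. Let $\pi$ be its stationary distribution. Let $\tau_i\ge0$ be the number of steps until it is at $i$, and put
\[
h_i=\sum_{j\in V}\pi_j\,\mathbb E_j[\tau_i]<\infty,
\]
where the subscript on $\mathbb E$ is the starting point.

We use the strong Markov property and the ergodic theorem~\cite{durrett}. The latter says that, for a stationary irreducible finite chain, the time average of an integrable function of the shifted path converges almost surely to its mean. Since every $\pi_j$ is positive, an almost sure statement for the stationary chain holds from every starting point. We therefore take $m(t)$ to be stationary and defined for all $t\in\mathbb Z$.

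\begin{framed}
\begin{lemma}
\label{lem:age}
In information gathering, a randomized trajectory has $\Ap_i=1/\pi_i$ and $\Aa_i=1+h_i$ almost surely.
\end{lemma}
\end{framed}
\begin{IEEEproof}
The first $k$ peaks add up to the time of the $k$th visit to $i$, and visits have frequency $\pi_i$. This gives $\Ap_i$.

After the first visit, $A_i(t)$ equals the time $B(t)$ since the last visit before $t$, which is a stationary process. The events $\{B(t)>k\}$ and $\{\tau_i\ge k\}$ each say that a block of $k$ consecutive slots contains no visit, so they are equally likely. Summing over $k\ge0$ gives $\EX{B(t)}=1+h_i$, and the ergodic theorem applies.
\end{IEEEproof}

\subsection{Peak Age Minimization}
All the lower bounds we need follow from the fact that a slot contains at most one delivery.
\begin{framed}
\begin{lemma}
\label{lem:lb}
On every sample path of either problem,
\[
\Ap\ge S^2\quad\text{and}\quad \Aa\ge\tfrac12(S^2+W).
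\]
\end{lemma}
\end{framed}
\begin{IEEEproof}
Cut the slots $1,\ldots,T$ just after each delivery for $i$. This gives $k_i$ intervals, the last possibly empty, and $\sum_i k_i\le T+n$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:cs}
\sum_{i\in V}w_i\frac{T}{k_i}\ge\frac{T}{T+n}\,S^2 .
\end{equation}
On an interval of length $L$ the ages are at least $1,2,\ldots,L$. Convexity of $L(L+1)/2$ thus gives $\frac1T\sum_{t\le T}A_i(t)\ge\frac12(T/k_i+1)$.

For peak age we may assume that deliveries never stop. The first $k_i$ peaks add up to at least the time of the $k_i$th delivery, which exceeds $T$. Their mean is therefore at least $T/k_i$. Sum each of the two bounds with weights $w_i$, apply~\eqref{eq:cs}, and let $T\to\infty$.
\end{IEEEproof}

\begin{framed}
\begin{theorem}
\label{thm:peak}
In information gathering, every randomized trajectory with stationary distribution $\pi^*$ has $\Ap=S^2=\Apo{G}$ almost surely.
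\end{theorem}
\end{framed}
\begin{IEEEproof}
Lemma~\ref{lem:age} gives $\Ap=\sum_i w_i/\pi^*_i=S^2$, which meets the bound of Lemma~\ref{lem:lb}.
\end{IEEEproof}

The Metropolis--Hastings and fastest-mixing randomized trajectories of~\cite{ttm} have stationary distribution $\pi^*$ by construction, so our theorems cover both. For an explicit example on a connected undirected graph, move from $i$ to each neighbor $j$ with probability $\frac1n\min\{1,\sqrt{w_j/w_i}\}$, and otherwise stay. This Metropolis chain is irreducible, and $\pi_i^*P_{i,j}$ is symmetric in $i$ and $j$.

\subsection{Average Age Minimization}
We use the same notion of mixing as~\cite{ttm}. A \emph{stopping rule} decides when to halt the walk from its history so far, possibly with independent coin tosses.

\smallskip
\noindent\textbf{Mixing Time.} For a starting distribution $\sigma$, let $\Hm(\sigma,\pi)$ be the least expected number of steps of a stopping rule whose final position has distribution $\pi$. The mixing time is $\Hm=\sup_\sigma\Hm(\sigma,\pi)$.
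\smallskip

Some terminal $j$ has $\pi_j\le1/2$, and such a rule started at $j$ must take a step with probability at least $1-\pi_j$. Hence $\Hm\ge1/2$.

\begin{framed}
\begin{lemma}
\label{lem:mix}
Every randomized trajectory satisfies $\pi_ih_i\le(1-\pi_i)\Hm$ for all $i\in V$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
From $j\ne i$, run an optimal stopping rule to $\pi$, and then continue until the walk is at $i$. The first stage has mean length at most $\Hm$ and the second has mean length $h_i$. Thus $\mathbb E_j[\tau_i]\le\Hm+h_i$, while $\mathbb E_i[\tau_i]=0$. Averaging over $\pi$ gives $h_i\le(1-\pi_i)(\Hm+h_i)$, which rearranges to the claim.
\end{IEEEproof}

The main result now follows.
\begin{framed}
\begin{theorem}
\label{thm:main}
In information gathering with $n\ge2$, every randomized trajectory with stationary distribution $\pi^*$ and mixing time $\Hm$ satisfies, almost surely,
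\[
\Aa\le2\Hm\,\Aao{G}.
\]
\end{theorem}
\end{framed}
\begin{IEEEproof}
Using in turn Lemma~\ref{lem:age}, Lemma~\ref{lem:mix}, $\Hm\ge1/2$, and Lemma~\ref{lem:lb},
\begin{align*}
\Aa=\sum_{i\in V}w_i(1+h_i)&\le W+\Hm(S^2-W)\\
&\le\Hm(S^2+W)\le2\Hm\,\Aao{G},
\end{align*}
as claimed.
\end{IEEEproof}

The constant $2$ cannot be lowered. On the complete graph with unit weights, take $P_{i,j}=1/n$. This walk is stationary after one step, so $\Hm\le1$, and it has $h_i=n-1$ and $\Aa=n^2$. Visiting the terminals in a cycle gives $n(n+1)/2$. The ratio $2n/(n+1)$ tends to $2$.

\section{Information Dissemination}
\label{sec:diss}
The agent now follows a randomized trajectory that is independent of update generation. We need one more standard fact, Kac's formula: the mean return time to $i$ is $1/\pi_i$~\cite{durrett}.

\subsection{Age for a Single Queue}
An update waits for the agent to arrive, and then for one return per update ahead of it. This observation bounds both metrics.
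\begin{framed}
\begin{lemma}
\label{lem:queue}
If $\rho_i=\lambda_i/\pi_i$ lies in $(0,1)$, then almost surely
\[
\max\{\Ap_i,\Aa_i\}\le\frac1{\lambda_i}+D_i,\quad\text{where } D_i=\frac{h_i}{1-\rho_i}.
\]
\end{lemma}
\end{framed}
\begin{IEEEproof}
Fix $i$. Let $Q(s)$ be the number of updates for $i$ carried over into slot $s$ from earlier slots. Consider the first update generated in slot $s$ or later. Let $g(s)$ be its generation slot and $F(s)$ its delivery slot, so that $\EX{g(s)-s+1}=1/\lambda_i$.

At most $Q(s)$ updates are ahead of this one, so it is delivered by the $(Q(s)+1)$th visit to $i$ from slot $g(s)$ on. Condition on $g(s)$, which is independent of the pair formed by the trajectory and $Q(s)$. The first of these visits takes mean time $h_i$. Each later one takes mean time $1/\pi_i$ given the past, and the past determines $Q(s)$. Therefore
\begin{equation}
\label{eq:delay}
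\EX{F(s)-g(s)\mid g(s)}\le d(s):=h_i+\frac{\EX{Q(s)}}{\pi_i},
\end{equation}
and $d(s)$ is finite because $Q(s)<s$.

The queue length counts undelivered updates, and the age counts the slots since the last delivered update was generated:
\begin{align}
Q(t)&=\#\{s:1\le s<t\le F(s),\ g(s)=s\},\notag\\
A_i(t)&=\#\{s:1\le s\le t\le F(s)\}.\label{eq:count}
\end{align}
When we sum over $t\le T$, slot $s$ contributes at most $F(s)-s+1$ to the ages. It contributes at most $F(s)-s$ to the queue lengths, and only on the event $g(s)=s$, which has probability $\lambda_i$. With $\bar d=\frac1T\sum_{s\le T}d(s)$, inequality~\eqref{eq:delay} gives
\begin{equation}
\label{eq:means}
\frac1T\sum_{t\le T}\EX{Q(t)}\le\lambda_i\bar d,\quad
\frac1T\sum_{t\le T}\EX{A_i(t)}\le\frac1{\lambda_i}+\bar d.
\end{equation}
The first bound and the definition of $d(s)$ yield $\bar d\le h_i+\rho_i\bar d$. Hence $\bar d\le D_i$ for every $T$.

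Appendix~\ref{app:as} uses monotonicity to pass from these means to sample paths. It shows that, almost surely, $\Aa_i\le1/\lambda_i+D_i$ and
\begin{equation}
\label{eq:as}
\limsup_{T\to\infty}\frac1T\sum_{t\le T}Q(t)\le\lambda_iD_i,\qquad Q(T)=o(T).
\end{equation}

Finally, each peak is the time between two successive generations (the first measured from slot $0$) plus the delay of the later update. The peaks up to slot $T$ thus add up to at most $T+\sum_{t\le T}Q(t)$. Their number is the number of updates generated minus $Q(T+1)$, which is $\lambda_iT+o(T)$. So $\Ap_i\le(1+\lambda_iD_i)/\lambda_i$.
\end{IEEEproof}

\subsection{Age Minimization Problem}
It remains to choose the rates.
\begin{framed}
\noindent\textbf{Definition.} A \emph{separation principle policy} follows a randomized trajectory with stationary distribution $\pi^*$ and uses the rates
\[
\lambda_i=\frac{\pi_i^*}{1+\sqrt{b_i}},\qquad\text{where } b_i=\pi_i^*h_i .
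\]
\end{framed}
With the fastest-mixing trajectory, this is the policy of~\cite{ttm}. There $b_i$ is written in terms of the fundamental matrix; Appendix~\ref{app:z} checks that the two expressions agree.

\begin{framed}
\begin{theorem}
\label{thm:diss}
Let $n\ge2$. A separation principle policy whose trajectory has mixing time $\Hm$ satisfies, almost surely,
\[
\frac{\Ap}{\Apo{D}}\le(1+\sqrt{\Hm})^2,\qquad
\frac{\Aa}{\Aao{D}}\le2(1+\sqrt{\Hm})^2 .
\]
\end{theorem}
\end{framed}
\begin{IEEEproof}
Since $n\ge2$, we have $b_i>0$, and so $\rho_i=1/(1+\sqrt{b_i})<1$. The bound of Lemma~\ref{lem:queue} equals
\[
\frac{1+\sqrt{b_i}}{\pi_i^*}+\frac{\sqrt{b_i}\,(1+\sqrt{b_i})}{\pi_i^*}=\frac{(1+\sqrt{b_i})^2}{\pi_i^*}.
\]
Lemma~\ref{lem:mix} gives $b_i\le\Hm$, so both network ages are at most $(1+\sqrt{\Hm})^2S^2$. Lemma~\ref{lem:lb} gives $\Apo{D}\ge S^2$ and $\Aao{D}\ge S^2/2$.
\end{IEEEproof}

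As $(1+\sqrt{\Hm})^2=\Hm+2\sqrt{\Hm}+1$, each factor is at most half of its counterpart in~\cite[Theorem~9]{ttm}.

\section{Conclusion}
\label{sec:concl}
The mixing time guarantees of~\cite{ttm} reduce to two linear inequalities: $h_i\le(1-\pi_i)(\Hm+h_i)$ for the walk, and $\bar d\le h_i+\rho_i\bar d$ for a queue. They give smaller constants, and they apply to every irreducible walk with stationary distribution $\pi^*$ on at least two terminals. The constant for gathering is sharp. We make no such claim for dissemination.

\appendix

\subsection{Almost Sure Bounds in Lemma~\ref{lem:queue}}
\label{app:as}
Let $a(t)$ indicate that an update for $i$ is generated in slot $t$, and extend this sequence to all $t\in\mathbb Z$. The pair $(m(t),a(t))$ is a stationary irreducible finite chain. Let $Q^r(t)$ and $A^r(t)$ be the queue length and age of a system started in slot $r\le t$ with an empty queue and age $1$. The actual system has $r=1$.

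The recursion
\[
Q^r(t+1)=\max\{Q^r(t)+a(t)-\mathbf 1_{\{m(t)=i\}},\,0\}
\]
shows that lowering $r$ can only lengthen the queue, and hence only postpone each delivery. By~\eqref{eq:count}, with $s$ now ranging from $r$, it can also only raise the age. As $r\to-\infty$, the two processes therefore increase to limits $\tilde Q(t)\ge Q(t)$ and $\tilde A(t)\ge A_i(t)$. Each limit is a fixed function of the path of $(m,a)$ shifted by $t$.

By stationarity and monotone convergence, $\EX{Q(t)}\to\mathbb E[\tilde Q(0)]$ and $\EX{A_i(t)}\to\mathbb E[\tilde A(0)]$. Thus~\eqref{eq:means} and $\bar d\le D_i$ give
\[
\mathbb E[\tilde Q(0)]\le\lambda_iD_i,\qquad \mathbb E[\tilde A(0)]\le1/\lambda_i+D_i .
\]
The ergodic theorem for $\tilde Q$ and $\tilde A$ now bounds the time averages of $Q$ and $A_i$. Since the time average of $\tilde Q$ has a finite limit, we also have $Q(T)\le\tilde Q(T)=o(T)$. This proves~\eqref{eq:as} and the bound on $\Aa_i$.

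\subsection{The Rates in Matrix Form}
\label{app:z}
The rates in~\cite{ttm} have $z_{ii}-\pi_i$ in place of $\pi_ih_i$, where $Z=(I-\mathbf P+\Pi)^{-1}$ and every row of $\Pi$ is $\pi$. The equality of these quantities is standard~\cite{af}, and we use it only to match notation.

Let $u_j=\mathbb E_j[\tau_i]$, and let $e_i$ be the $i$th unit vector. Conditioning on the first step, and using Kac's formula in coordinate $i$, gives $(I-\mathbf P)u=\mathbf 1-e_i/\pi_i$. Also $\Pi u=h_i\mathbf 1$ and $Z\mathbf 1=\mathbf 1$. Hence $u=(1+h_i)\mathbf 1-Ze_i/\pi_i$. Since $u_i=0$, we obtain $z_{ii}-\pi_i=\pi_ih_i$.

\end{document}
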